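# A DESCENT METHOD FOR MINTY VARIATIONAL INEQUALITY WITH NEARLY OPTIMAL SUBPROBLEM COUNT UNDER BOUNDED CIRCULATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mastroeni's line-search method for the Minty gap function converges when the feasible set is compact, the operator is continuously differentiable and strongly monotone, and the subproblem defining the gap is strictly quasi-convex. We give a method based on the same subproblem, shifted by a constant vector and solved only within a fixed factor. It requires a closed convex set, a Minty solution, and a continuous hypomonotone operator with a finite circulation constant $\omega$. Its cluster points solve the classic variational inequality, and under pseudomonotonicity the whole sequence converges to a Minty solution. For a Lipschitz operator that is strongly monotone with modulus $\mu$, and an initial parameter at most $\mu+\omega$, the method needs $1+\omega/\mu$ subproblems up to logarithmic factors. The Lipschitz constant enters only through logarithms. In high dimension, this count is optimal up to such factors among deterministic methods using these subproblems.

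**Key words:** Minty variational inequality, gap function, descent methods, circulation, complexity.

## 1 INTRODUCTION

Let $K\subseteq\mathbb R^n$ be closed and convex and let $F:K\to\mathbb R^n$. The classic variational inequality and that of Minty (1962) are

$$\text{find }x^*\in K\text{ such that }\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K,\tag{VI}$$

$$\text{find }x^*\in K\text{ such that }\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in K.\tag{VI*}$$

Gap functions turn these problems into minimization problems; Pappalardo et al (2016) survey the subject. Following the work of Fukushima (1992) and Zhu et al (1994) on VI, Mastroeni (1999, 2005) studied

$$h(x)=\max_{y\in K}\,[\langle F(y),x-y\rangle-H(x,y)],\tag{1.1}$$

where $H$ is a regularizing term, typically $\frac\lambda2\|x-y\|^2$. We call the maximization in (1.1) the *subproblem*. Theorem 3.2 of Mastroeni (2005) states that an Armijo search from $x$ towards the maximizer converges to the solution of VI\*. Its assumptions are that $K$ is compact, $F$ is continuously differentiable and strongly monotone with modulus $\mu$, the negative of the bracket in (1.1) is strictly quasi-convex in $y$, and the Armijo constant is below $\mu/2$. No rate is given.

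Later rates depend polynomially on the Lipschitz constant $L$ of $F$. The recent gap-descent method of Alshahrani (2026) has a linear rate governed by $(L/\mu)^2$. Nesterov et al (2011) need $O((L/\mu)\log(1/\varepsilon))$ projections. Better bounds hold when a splitting of $F$ into a gradient and a monotone remainder is supplied (Tseng (2000), Chen et al (2017), Lee et al (2026)), or locally under spectral conditions (Azizian et al (2020)). Even for gradient operators, methods that only evaluate $F$ need of the order of $\sqrt{L/\mu}$ evaluations (Nesterov (2004)).

We show that the subproblem of (1.1) removes the polynomial dependence on $L$, with no splitting supplied. What remains is a circulation constant $\omega$, which for smooth $F$ is at most the largest norm of the skew-symmetric part of the Jacobian. Our results are as follows.

- Compactness, differentiability, quasi-convexity and the knowledge of $\mu$ are not needed. Strong monotonicity is replaced by hypomonotonicity, finite $\omega$ and solvability of VI\* (Theorem 3.1). These conditions follow from Mastroeni's hypotheses.
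- Let $F$ be Lipschitz and let the initial regularization parameter be small enough. Up to logarithmic factors, the method needs $1+\omega/\mu$ subproblems if $F$ is strongly monotone. If $F$ is monotone and $K$ has diameter $D$, it needs $1+\omega D^2/\varepsilon$ subproblems to bring the unregularized Minty gap below $\varepsilon$ (Corollary 3.1).
- Both counts are optimal up to logarithmic factors for deterministic methods in high dimension (Theorem 4.1). Mastroeni's algorithms may need $2(\omega/\mu)^2\log(1/\varepsilon)$ iterations (Example 4.1).

These are counts of subproblems, and a subproblem generally costs more than a projection.

Several ingredients are borrowed. For affine $F$ and $K=\mathbb R^n$, the subproblem is a linear system in the regularized symmetric part of the matrix. Concus et al (1976) and Widlund (1978) used such systems to obtain rates governed by the skew part, and our result is a nonlinear, constrained counterpart of theirs. Hammond et al (1985) related descent methods to the degree of asymmetry, and Vyas et al (2026) use loop integrals to measure how far an operator is from a gradient. Our outer loop is the inexact proximal method of Rockafellar (1976), used under the Minty condition by Liu et al (2021). Convergence alone, for continuous pseudomonotone operators, is known for projection methods (Solodov et al (1999)). The new ingredient is the analysis of the inner loop, Propositions 2.1 and 3.1.

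Section 2 compares the gap function with a potential. Section 3 presents the algorithm and its analysis, and Section 4 the lower bounds. The Appendix states the classical results that we use.

We write $\Pi_K$ for the Euclidean projection on $K$ and $\log$ for the natural logarithm. The operator $F$ is *$\rho$-hypomonotone*, with $\rho\ge0$, if

$$\langle F(y)-F(x),y-x\rangle\ge-\rho\|y-x\|^2,\quad\forall x,y\in K.$$

It is monotone if $\rho=0$ is admissible, and strongly monotone with modulus $\mu>0$ if $-\rho$ can be replaced by $\mu$. It is pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. For continuous $F$ put

$$I(x,y):=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt=-I(y,x).$$

We call $\omega\ge0$ a *circulation constant* of $F$ if

$$|I(x,y)+I(y,z)+I(z,x)|\le\omega\|y-x\|\,\|z-x\|,\quad\forall x,y,z\in K.\tag{1.2}$$

## 2 A SHIFTED GAP FUNCTION AND ITS POTENTIAL

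In this section $K$ is nonempty, closed and convex, $F$ is continuous and $\rho$-hypomonotone, and $\lambda>0$ satisfies $\lambda\ge4\rho$. Fix $x,c\in K$ and put $u:=\lambda(x-c)$. For $y\in K$ define

$$\psi(y):=\langle F(y),x-y\rangle+\tfrac\lambda2\big(\|x-c\|^2-\|y-c\|^2\big).$$

Expanding the squares gives

$$\psi(y)=\langle F(y)+u,x-y\rangle-\tfrac\lambda2\|x-y\|^2=\langle F(y)+\lambda(y-c),x-y\rangle+\tfrac\lambda2\|x-y\|^2.\tag{2.1}$$

**Definition 2.1** *Let*

$$h_\lambda(x,c):=\max_{y\in K}\psi(y),\qquad g_\lambda(x,c):=\max_{y\in K}\big[\langle F(x)+u,x-y\rangle-\tfrac\lambda2\|x-y\|^2\big],$$

*and $h_\lambda(x):=h_\lambda(x,x)$. The first maximization is denoted by $P_\lambda(x,c)$. For $\theta\in(0,1]$, a point $y\in K$ with $\psi(y)\ge\theta h_\lambda(x,c)$ is a $\theta$-solution of $P_\lambda(x,c)$, and $\psi(y)$ is its value.*

Both functions are non-negative. The first maximum is attained, since $\psi$ is continuous and $\psi(y)\le\langle F(x)+u,x-y\rangle-\frac\lambda4\|x-y\|^2$. The second is attained at $\Pi_K(c-F(x)/\lambda)$.

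By (2.1), $P_\lambda(x,c)$ is the subproblem of (1.1) for the operator $F+u$. Thus $h_\lambda(x)$ is Mastroeni's gap function, and $g_\lambda(x,x)$ is Fukushima's. Note that $h_\lambda(x)$ is nonincreasing in $\lambda$.

The operator $F+\lambda(\cdot-c)$ is strongly monotone. By Theorem 6.1 there is a unique $p=p_\lambda(c)\in K$ such that

$$\langle F(p)+\lambda(p-c),y-p\rangle\ge0,\quad\forall y\in K.\tag{2.2}$$

**Lemma 2.1** *Write $h=h_\lambda(x,c)$ and $g=g_\lambda(x,c)$. Then:*

*(i) $\lambda\|x-p\|^2\le2h$;*

*(ii) $\lambda\|y-x\|^2\le16h$ for every $y\in K$ with $\psi(y)\ge0$;*

*(iii) $h_\lambda(x)\le2h+2\lambda\|x-c\|^2$;*

*(iv) if $F$ is $L$-Lipschitz on $K$, then $g\le(1+2L/\lambda)h$.*

**Proof:** By (2.1) and (2.2), $h\ge\psi(p)\ge\frac\lambda2\|x-p\|^2$, which is (i).

Let $y\in K$ and $d=y-x$. Hypomonotonicity gives $\langle F(x+d/2),d\rangle\le\langle F(y),d\rangle+\frac\rho2\|d\|^2$. Hence

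$$h\ge\psi(x+d/2)\ge\tfrac12\psi(y)+\Big(\frac\lambda8-\frac\rho4\Big)\|d\|^2\ge\tfrac12\psi(y)+\frac\lambda{16}\|d\|^2.\tag{2.3}$$

This proves (ii). The expression maximized in $h_\lambda(x)$ equals $\psi(y)+\langle u,d\rangle$. By (2.3) it is at most

$$2h-\tfrac\lambda8\|d\|^2+\lambda\|x-c\|\,\|d\|\le2h+2\lambda\|x-c\|^2,$$

which proves (iii).

For (iv), take $d=\Pi_K(c-F(x)/\lambda)-x$ and $t=\lambda/(\lambda+2L)$. Then

$$\psi(x+td)\ge-t\langle F(x)+u,d\rangle-\big(L+\tfrac\lambda2\big)t^2\|d\|^2=tg.\tag{2.4}$$

□

Without quasi-convexity, $h_\lambda(\cdot,c)$ need not be differentiable. We therefore measure progress by the potential

$$V(x):=I(p,x)+\tfrac\lambda2\big(\|x-c\|^2-\|p-c\|^2\big),$$

which the algorithm never evaluates. It exceeds the Minty gap by at most a logarithm of the ratio of the two gap functions.

**Proposition 2.1** *$V\ge0$ on $K$. If $h=h_\lambda(x,c)>0$ and $g=g_\lambda(x,c)$, then*

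$$V(x)\le h\Big(1+\log\Big(1+\frac gh\Big)\Big).$$

**Proof:** Put $e=x-p$ and $\varphi(t)=\langle F(p+te)+\lambda(p+te-c),e\rangle$, so that $V(x)=\int_0^1\varphi(t)\,dt$. The function $\varphi$ is nondecreasing, and $\varphi(0)\ge0$ by (2.2). Hence $V(x)\ge0$.

By (2.1), $h\ge\psi(p+te)\ge(1-t)\varphi(t)$. The definition of $g$ and Lemma 2.1(i) give

$$\varphi(t)\le\varphi(1)=\langle F(x)+u,x-p\rangle\le g+\tfrac\lambda2\|e\|^2\le g+h.$$

Therefore

$$V(x)\le\int_0^1\min\{h/s,\;g+h\}\,ds=h+h\log\frac{g+h}h.$$

□

**Remark 2.1** The logarithm cannot be removed. Take $K=[0,1]$, $F(y)=1/(1+s-y)$ with $s>0$, and $x=c=1$. As $\lambda\to0$, we have $h\to1/(1+s)$, $g\to1/s$ and $V(x)\to\log(1+1/s)$. The two sides of the inequality are then asymptotically equal as $s\to0$.

## 3 THE DESCENT METHOD

We make the following hypotheses.

1. $K$ is nonempty, closed and convex, and $F$ is continuous and $\rho$-hypomonotone on $K$.
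2. $F$ has a circulation constant $\omega<\infty$.
3. There are $x^*\in K$ and $\mu\ge0$ such that $\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$ for all $y\in K$.

**Remark 3.1** For $\mu=0$, hypothesis 3 says that VI\* has a solution. If $F$ is continuous and strongly monotone, it holds with $\mu$ equal to the modulus and $x^*$ the solution of VI.

Suppose that $F$ is continuously differentiable near $K$, and put $a=y-x$, $b=z-x$. By Green's formula, the sum in (1.2) equals

$$\iint_{s,t\ge0,\ s+t\le1}\big\langle(\nabla F-\nabla F^T)(x+sa+tb)\,a,\;b\big\rangle\,ds\,dt.$$

So one may take $\omega=\sup_K\frac12\|\nabla F-\nabla F^T\|$. In particular, the assumptions of Theorem 3.2 of Mastroeni (2005) imply hypotheses 1–3, with $\rho=0$ and $F$ Lipschitz on $K$.

Hypothesis 2 also holds for $F=\nabla f+G$, where $f$ is any continuously differentiable function and $G$ is $\omega$-Lipschitz on $K$. Indeed, $\nabla f$ has zero circulation, and the formula applies to the mollifications of an extension of $G$ (Theorem 6.3).

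**Lemma 3.1** *Suppose that hypotheses 1 and 3 hold. Let $\lambda>0$, $\lambda\ge4\rho$, $c\in K$ and $p=p_\lambda(c)$. Then*

$$\|p-x^*\|^2+\|p-c\|^2\le\|c-x^*\|^2,\qquad\|p-x^*\|\le\frac\lambda{\lambda+\mu}\|c-x^*\|.\tag{3.1}$$

*If $\mu>0$, then also*

$$\|c-x^*\|^2\le\Big(1+\frac\lambda\mu\Big)^2\,\frac{2h_\lambda(c)}\lambda.\tag{3.2}$$

**Proof:** By (2.2) with $y=x^*$ and hypothesis 3,

$$\lambda\langle c-p,p-x^*\rangle\ge\langle F(p),p-x^*\rangle\ge\mu\|p-x^*\|^2.$$

This gives the first inequality in (3.1). Adding $\lambda\|p-x^*\|^2$ to both sides and using the Cauchy–Schwarz inequality gives the second. For $\mu>0$ it also gives $\|p-x^*\|\le(\lambda/\mu)\|c-p\|$, and (3.2) follows from Lemma 2.1(i) with $x=c$. □

The next result shows that a full step to any $\theta$-solution decreases the potential. The threshold on $\lambda$ involves no upper bound on the symmetric part of the Jacobian.

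**Proposition 3.1** *Suppose that hypotheses 1 and 2 hold, that $\lambda>0$, and that $\lambda\ge\lambda^*:=16(\rho+\omega)/\theta$. If $y$ is a $\theta$-solution of $P_\lambda(x,c)$ with value $v$, then*

$$V(y)\le V(x)-v/2.$$

**Proof:** Put $d=y-x$ and $h=h_\lambda(x,c)$. Apply (1.2) to $x,y,p$, and then use hypomonotonicity along the segment from $y$ to $x$:

$$\begin{aligned}I(p,x)-I(p,y)&\ge I(y,x)-\omega\|d\|\,\|x-p\|\\&\ge\langle F(y),x-y\rangle-\tfrac\rho2\|d\|^2-\omega\|d\|\,\|x-p\|.\end{aligned}$$

Add $\frac\lambda2(\|x-c\|^2-\|y-c\|^2)$ and use Lemma 2.1(i) and (ii):

$$V(x)-V(y)\ge v-\frac{8\rho+\sqrt{32}\,\omega}\lambda\,h\ge v-\frac{\theta h}2\ge\frac v2.$$

□

The algorithm takes such steps until the computed gap is halved. Proposition 2.1 tells it how long to wait. If the wait is exceeded, it doubles $\lambda$; this test replaces the Armijo rule. Put

$$\delta_k:=\frac1{16(k+1)^2}.$$

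**Algorithm A.**

**Step 1.** Choose $c_0\in K$, $\theta\in(0,1]$, $\Delta>0$, and $\alpha>0$ with $\alpha\ge4\rho$. Set $\lambda=\alpha$ and $k=0$.

**Step 2.** Set $x=c_k$. Find a $\theta$-solution $y$ of $P_\lambda(x,c_k)$, with value $v$. If $v=0$, STOP. Otherwise set $\tau=\theta\delta_k^2\min\{v,\lambda\Delta^2/2\}$.

**Step 3.** Set $x^1=y$ and

$$N=\Big\lceil\frac4\theta\Big(1+\log\Big(1+\frac{g_\lambda(x,c_k)}v\Big)\Big)\Big\rceil.$$

For $j=1,\dots,N-1$, find a $\theta$-solution $x^{j+1}$ of $P_\lambda(x^j,c_k)$, with value $v^j$. As soon as $v^j\le v/2$, replace $(x,y,v)$ by $(x^j,x^{j+1},v^j)$ and go to Step 4. If this never happens, double $\lambda$ and go to Step 2.

**Step 4.** If $v>\tau$, go to Step 3. Otherwise set $c_{k+1}=x$ and $\lambda_k=\lambda$, increase $k$ by one, and go to Step 2.

The algorithm does not use $\mu$, $\omega$ or a Lipschitz constant. For monotone $F$, every $\alpha>0$ is admissible. In the analysis we put

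$$\bar\lambda:=\max\Big\{\alpha,\frac{32(\rho+\omega)}\theta\Big\},\qquad J:=\log_2\frac{\bar\lambda}\alpha,\qquad R:=\|c_0-x^*\|+\Delta.$$

**Lemma 3.2** *Under hypotheses 1 and 2, $\lambda$ stays in $[\alpha,\bar\lambda]$ and is doubled at most $J$ times. The algorithm either stops or generates an infinite sequence $\{c_k\}\subset K$.*

**Proof:** Suppose that Step 3 is entered with $\lambda\ge\lambda^*$, and put $v^0=v$. Since $v\le h_\lambda(x,c_k)\le v/\theta$, Propositions 3.1 and 2.1 give

$$\sum_{j=0}^{N-1}v^j\le2V(x)\le\frac{2v}\theta\Big(1+\log\Big(1+\frac{g_\lambda(x,c_k)}v\Big)\Big)\le\frac{Nv}2.$$

Hence $v^j\le v/2$ for some $j\ge1$. So $\lambda$ is doubled only when $\lambda<\lambda^*$, which proves the first statement. Every other execution of Step 3 at least halves $v$, and $\tau>0$. Thus each index $k$ is completed in finitely many steps. □

**Theorem 3.1** *Suppose that hypotheses 1–3 hold. If Algorithm A stops, then $c_k$ solves VI, and $c_k=x^*$ when $\mu>0$. Otherwise the following hold.*

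*(i) The sequence $\{c_k\}$ is bounded, its cluster points solve VI, and*

$$\sum_{k\ge1}h_{\bar\lambda}(c_k)\le5\bar\lambda R^2.$$

*If $F$ is pseudomonotone, $\{c_k\}$ converges to a solution of VI\*.*

*(ii) With $q=1-\mu/(\bar\lambda+2\mu)$,*

$$\|c_k-x^*\|\le2Rq^k,\qquad h_{\bar\lambda}(c_{k+1})\le8\bar\lambda R^2q^{2k}.$$

*(iii) If $F$ is monotone and $K$ has finite diameter $D$, then for $k\ge1$ the average $\bar c_k=\sum_{j<k}\lambda_j^{-1}c_{j+1}\big/\sum_{j<k}\lambda_j^{-1}$ satisfies*

$$\max_{z\in K}\langle F(z),\bar c_k-z\rangle\le\frac{\bar\lambda(D^2+\Delta^2)}k.$$

**Proof:** If the algorithm stops, then $h_\lambda(c_k)=0$. Lemma 2.1(i) gives $c_k=p_\lambda(c_k)$, so $c_k$ solves VI by (2.2). If $\mu>0$, (3.2) gives $c_k=x^*$.

Suppose that it does not stop. Put $p_k=p_{\lambda_k}(c_k)$ and

$$a_k=\|c_k-x^*\|,\quad r_k=\|p_k-c_k\|,\quad b_k=\big(2h_{\lambda_k}(c_k)/\lambda_k\big)^{1/2},\quad e_k=\delta_k\min\{b_k,\Delta\}.$$

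The test in Step 4 ensures that

$$h_{\lambda_k}(c_{k+1},c_k)\le\tau/\theta\le\tfrac12\lambda_ke_k^2.\tag{3.3}$$

By Lemma 2.1(i), $\|c_{k+1}-p_k\|\le e_k$. By Lemma 2.1(iii), for every $\lambda\ge\lambda_k$,

$$\frac{2h_\lambda(c_{k+1})}\lambda\le2e_k^2+4(r_k+e_k)^2\le(2r_k+4e_k)^2.\tag{3.4}$$

Since $q\ge\max\{\frac12,\lambda_k/(\lambda_k+\mu)\}$, (3.1) and (3.4) yield

$$a_{k+1}\le qa_k+e_k,\qquad b_{k+1}\le2r_k+4e_k,\qquad r_k\le a_k.\tag{3.5}$$

*Proof of (ii).* Let $E_k=a_k+4e_k$, so that $E_0\le R$. From (3.5) and $e_{k+1}\le\delta_{k+1}b_{k+1}$,

$$E_{k+1}\le(q+8\delta_{k+1})a_k+(1+16\delta_{k+1})e_k\le q(1+16\delta_{k+1})E_k.$$

The last inequality uses $q\ge\frac12$. Since $\prod_{j\ge2}(1+j^{-2})\le\exp(\pi^2/6-1)<2$, we obtain

$$E_k\le2Rq^k,\qquad2r_k+4e_k\le2E_k\le4Rq^k.\tag{3.6}$$

Together with (3.4) for $\lambda=\bar\lambda$, this proves (ii).

*Proof of (i).* As $e_k\le\delta_k\Delta$, we have $\sum e_k\le0.103\Delta$ and $\sum e_k^2\le0.005\Delta^2$. So (3.5) gives $a_k\le R$ for all $k$. By (3.1),

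$$a_{k+1}^2\le a_k^2-r_k^2+2Re_k+e_k^2,$$

and summing gives $\sum r_k^2\le1.22R^2$. By (3.4) with $\lambda=\bar\lambda$,

$$\sum_{k\ge1}h_{\bar\lambda}(c_k)\le\frac{\bar\lambda}2\sum_{k\ge0}(8r_k^2+32e_k^2)\le5\bar\lambda R^2.$$

Since $r_k\to0$ and $\lambda_k\le\bar\lambda$, passing to the limit in (2.2) shows that every cluster point $\hat c$ solves VI.

If $F$ is pseudomonotone, $\hat c$ solves VI\* by Theorem 6.2. Then (3.1) applies with $\hat c$ in place of $x^*$ and with $\mu=0$. Thus $\|c_{k+1}-\hat c\|\le\|c_k-\hat c\|+e_k$. The errors are summable and a subsequence tends to $\hat c$, so the whole sequence does.

*Proof of (iii).* Fix $z\in K$. Write $x=c_{j+1}$, $c=c_j$, $\lambda=\lambda_j$ and $t=\delta_j$. By (3.3), (2.1) and monotonicity,

$$\tfrac12\lambda t^2\Delta^2\ge\psi(x+t(z-x))\ge t\langle F(z)+\lambda(x-c),x-z\rangle-\tfrac12\lambda t^2D^2.$$

Divide by $\lambda t$ and use $2\langle x-c,z-x\rangle\le\|z-c\|^2-\|z-x\|^2$:

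$$\lambda_j^{-1}\langle F(z),c_{j+1}-z\rangle\le\tfrac12\delta_j(D^2+\Delta^2)+\tfrac12\big(\|z-c_j\|^2-\|z-c_{j+1}\|^2\big).$$

The sum of the right-hand sides over $j<k$ is at most $D^2+\Delta^2$. Since $\sum_{j<k}\lambda_j^{-1}\ge k/\bar\lambda$, (iii) follows. □

We now count the subproblems. Put

$$\Theta:=\Delta^{-2}\max\{16R^2,\;2h_\alpha(c_0)/\alpha\}.$$

**Theorem 3.2** *Suppose that hypotheses 1–3 hold, and let $k\ge1$. Algorithm A produces $c_k$, or stops earlier, after at most*

$$(k+J)\Big(1+\frac4\theta\Big\lceil\log_2\frac{256k^4\Theta}\theta\Big\rceil\big(1+\log(1+\Gamma)\big)\Big)\tag{3.7}$$

*subproblems, in each of the following cases.*

*(a) $F$ is $L$-Lipschitz on $K$, and $\Gamma=(1+2L/\alpha)/\theta$.*

*(b) $K$ has finite diameter $D$, $\|F\|\le M$ on $K$, $\mu>0$, $0<\varepsilon\le\Delta$, $\|c_j-x^*\|>\varepsilon$ for all $j<k$, and*

$$\Gamma=\frac{512k^4(M+\bar\lambda D)D\,(1+\bar\lambda/\mu)^2}{\theta^2\alpha\varepsilon^2}.$$

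**Proof:** Call a *pass* the work from one execution of Step 2 to the next. By Lemma 3.2, at most $k+J$ passes are needed.

Consider a pass with index $j<k$ whose initial value is $v_0>0$. We have $2v_0/\lambda\le\Theta\Delta^2$. For $j=0$ this follows from $\lambda\ge\alpha$, and for $j\ge1$ from (3.4) and (3.6). Hence $v_0/\tau\le256k^4\Theta/\theta$, and the pass executes Step 3 at most $\lceil\log_2(256k^4\Theta/\theta)\rceil$ times.

Each execution solves at most $N-1$ subproblems. It therefore suffices to show that $g_\lambda(x,c_j)/v\le\Gamma$ whenever Step 3 is entered.

In case (a), this follows from Lemma 2.1(iv) and $v\ge\theta h_\lambda(x,c_j)$.

In case (b), $g_\lambda(x,c_j)\le(M+\bar\lambda D)D$. By (3.2) and $\varepsilon\le\Delta$, both $v_0$ and $\lambda\Delta^2/2$ are at least $\theta\alpha\varepsilon^2/\big(2(1+\bar\lambda/\mu)^2\big)$. The claim follows from $v>\tau$ and $\delta_j^2\ge1/(256k^4)$. □

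**Corollary 3.1** *Fix $\theta$. Let $K$ be nonempty, closed and convex, and let $F$ be monotone and $L$-Lipschitz on $K$, with circulation constant $\omega$. Algorithm A reaches accuracy $\varepsilon$ after*

$$O\Big(\big(k+\log(2+\omega/\alpha)\big)\,\log(k\Theta)\,\log(2+L/\alpha)\Big)$$

*subproblems, where the implied constants depend only on $\theta$, in the following two senses.*

*(i) If $F$ is strongly monotone with modulus $\mu$, $\alpha\le\mu+\omega$ and $\varepsilon\le R$, then $\|c_k-x^*\|\le\varepsilon$ with $k=O\big((1+\omega/\mu)\log(2R/\varepsilon)\big)$.*

*(ii) If $K$ has finite diameter $D$, $\Delta\le D$ and $\alpha\le\omega+\varepsilon/D^2$, then $\max_{z\in K}\langle F(z),\bar c_k-z\rangle\le\varepsilon$ with $k=O(1+\omega D^2/\varepsilon)$.*

**Proof:** Hypotheses 1–3 hold with $\rho=0$, by Theorems 6.1 and 6.2. If the algorithm stops, it has found an exact solution. Otherwise, combine Theorem 3.1(ii) and (iii) with Theorem 3.2(a), using $\bar\lambda\le\alpha+32\omega/\theta$ and $\log(1/q)\ge\mu/(\bar\lambda+2\mu)$. □

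**Remark 3.2** On a compact set, Theorem 3.2(b) gives the count in (i), up to further logarithmic factors, without Lipschitz continuity. For example, let $F=\nabla f+G$, with $f$ convex and continuously differentiable and $G$ strongly monotone and Lipschitz. The count then depends on $f$ only through the logarithm of a bound on $\|\nabla f\|$. The algorithm is never given this splitting.

**Remark 3.3** The shift $u$ preserves concavity of the subproblem, though not necessarily quasi-concavity. Global maximization can be avoided altogether at the price of a larger count. Let $F$ be monotone and $L$-Lipschitz, and choose $\alpha=L$. Then $h_\lambda\le g_\lambda$, so the point in (2.4), which costs one projection, is a $\frac13$-solution. In the strongly monotone case this implementation uses $L/\mu$ projections up to logarithmic factors, in line with Nesterov et al (2011).

## 4 LOWER BOUNDS

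We allow a method to choose the shift and the regularization freely. A *query* is a triple $(x,u,\lambda)\in K\times\mathbb R^n\times[0,\infty)$. Its answer consists of $F(x)$, an exact maximizer $y$ over $K$ of

$$\langle F(y)+u,x-y\rangle-\tfrac\lambda2\|x-y\|^2,$$

and $F(y)$. Algorithm A and Mastroeni's algorithms with $H=\frac\lambda2\|x-y\|^2$ are methods of this kind. The proof below adapts the rotation argument of Nemirovsky (1992) to these queries.

**Theorem 4.1** *Let $\mu,\omega>0$, $T\ge1$ and $n\ge6T+1$, and let $K$ be the closed unit ball of $\mathbb R^n$. Consider a deterministic method that makes $T$ queries and returns $\hat x\in K$. There is an affine operator $F$, strongly monotone with modulus $\mu$, $(\mu+2\omega)$-Lipschitz and with circulation constant $\omega$, whose solution $x^*$ satisfies*

$$\|\hat x-x^*\|\ge\frac1{\sqrt2}\exp\Big(-\frac{2T\mu}\omega\Big),\qquad\max_{z\in K}\langle F(z),\hat x-z\rangle\ge\frac\mu8\exp\Big(-\frac{4T\mu}\omega\Big).$$

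**Proof:** Let $m=4T$, and let $\zeta\in(0,1)$ solve $1-\zeta^2=2\mu\zeta/\omega$. Then $\zeta=\exp(-\operatorname{arsinh}(\mu/\omega))\ge\exp(-\mu/\omega)$. Let $B$ be the $m\times m$ matrix whose nonzero entries are

$$B_{j+1,j}=\omega/2,\qquad B_{j,j+1}=-\omega/2\quad(1\le j<m),\qquad B_{mm}=\omega\zeta/2.$$

Let $\xi\in\mathbb R^m$ be a unit vector with $\xi_{j+1}=-\zeta\xi_j$. For $2\le j\le m$, the $j$-th entry of $(\mu I+B)\xi$ is

$$\xi_{j-1}\big(-\mu\zeta+\tfrac\omega2(1-\zeta^2)\big)=0.$$

Call the first entry $\beta$. For a matrix $W$ with orthonormal columns $w_1,\dots,w_m\in\mathbb R^n$, put

$$F(x)=\mu x+WBW^Tx-\beta w_1.$$

The symmetric part of the Jacobian is $\mu I+\frac{\omega\zeta}2w_mw_m^T$, and the skew part has norm at most $\omega$. So $F$ has the stated properties, and it vanishes at $x^*=W\xi\in K$.

We choose the columns while the method runs. On receiving the query $(x_t,u_t,\lambda_t)$, choose $w_{2t-1}$ and $w_{2t}$ orthonormal, and orthogonal to the earlier columns and to all $x_s,u_s$ with $s\le t$. At the end, choose the remaining columns orthogonal to all these vectors and to $\hat x$. This is possible since $n\ge6T+1$.

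We check that the $t$-th answer does not depend on the later columns. The vectors $x_t$ and $u_t$ are orthogonal to $w_j$ for $j\ge2t-1$. As $B$ is tridiagonal, $F(x_t)$ is determined by $w_1,\dots,w_{2t-1}$ and is orthogonal to the other columns. With $d=y-x_t$, the query asks to minimize over $K$

$$\langle F(x_t)+u_t,d\rangle+\big(\mu+\tfrac{\lambda_t}2\big)\|d\|^2+\tfrac{\omega\zeta}2\langle w_m,d\rangle^2.$$

The sum of the first two terms is minimized at

$$y_t=\Pi_K\Big(x_t-\frac{F(x_t)+u_t}{2\mu+\lambda_t}\Big).$$

Since $K$ is a ball centred at the origin, $y_t$ is orthogonal to $w_j$ for $j\ge2t$. The third term therefore vanishes at $y_t$, and $y_t$ is the unique minimizer. Finally, $F(y_t)$ is determined by $w_1,\dots,w_{2t}$. All answers are thus consistent with the final $F$.

Since $\hat x$ is orthogonal to $w_j$ for $j>2T$,

$$\|\hat x-x^*\|^2\ge\sum_{j>2T}\xi_j^2=\zeta^{4T}\sum_{j\le2T}\xi_j^2\ge\tfrac12\zeta^{4T}.$$

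This is the first inequality. For the second, take $z=(\hat x+x^*)/2$, for which

$$\langle F(z),\hat x-z\rangle=\langle F(z),z-x^*\rangle\ge\tfrac\mu4\|\hat x-x^*\|^2.$$

□

Distance $\varepsilon$ therefore requires at least $\frac\omega{2\mu}\log\frac1{\sqrt2\,\varepsilon}$ queries. Taking $\mu=\omega/T$ shows that, for monotone operators, a Minty gap of $\varepsilon$ requires at least $\omega/(8\exp(4)\,\varepsilon)$ queries. Both parts of Corollary 3.1 are thus optimal up to logarithmic factors. The operators used satisfy all of Mastroeni's hypotheses.

**Example 4.1** Let $K$ be the unit disc, $H=\frac\lambda2\|x-y\|^2$, and

$$F(x)=(\mu x_1-\omega x_2,\ \omega x_1+\mu x_2),\qquad\mu,\omega>0.$$

Near the origin the constraint in (1.1) is inactive, and Mastroeni's search direction is $d=-F(x)/(2\mu+\lambda)$. By (3.2), a descent sequence for $h$ started close enough to the origin stays in this region. For every step length $t$,

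$$\|x+td\|^2\ge\frac{\omega^2}{\omega^2+\mu^2}\,\|x\|^2.$$

Hence both his exact and his inexact algorithm need at least $2(\omega/\mu)^2\log(1/\varepsilon)$ iterations to reduce the distance by a factor $\varepsilon$. For $\mu=0$, no step along $d$ reduces the distance.

## 5 CONCLUDING REMARKS

For strongly monotone Lipschitz operators, the worst-case number of Minty subproblems is $1+\omega/\mu$, up to logarithmic factors and in the deterministic, high-dimensional model of Section 4. Neither quasi-convexity nor a derivative of the gap function is needed to attain it.

Mastroeni (2005) suggested looking for a method for pseudomonotone operators that uses the gap functions of VI and VI\* together. Under hypotheses 1–3, Algorithm A is such a method: the Minty gap supplies the steps, and its ratio to Fukushima's gap decides how many to try.

We do not know whether the logarithmic factors in (3.7) are necessary, or whether the same count is attainable without the shift $u$. We have treated only the quadratic regularizing term.

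## 6 APPENDIX

The following classical results were used above. In all three, $K\subseteq\mathbb R^n$ is nonempty, closed and convex.

**Theorem 6.1** (Facchinei et al (2003), Corollary 2.2.5 and Theorem 2.3.3) *Let $F:K\to\mathbb R^n$ be continuous. If $K$ is compact, VI has a solution. If $F$ is strongly monotone, VI has exactly one solution.*

**Theorem 6.2** (Minty (1962), Karamardian (1976)) *If $F$ is continuous and pseudomonotone on $K$, then VI and VI\* have the same solutions.*

**Theorem 6.3** (Kirszbraun (1934)) *A Lipschitz map from $K$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.*
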